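\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Nc}{\mathcal N}
\newcommand{\spH}{\mathcal H}
\newcommand{\spG}{\mathcal G}
\newcommand{\OO}[1]{\boldsymbol{\mathsf{#1}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\hnorm}[1]{\norm{#1}_{\rm HS}}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\SVDr}[1]{[\![#1]\!]_r}
\newcommand{\Risk}{\mathcal R^\gamma}
\newcommand{\Cg}{\OO{C}_\gamma}
\newcommand{\Aopt}{\OO{A}_{r,\gamma}}
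\newcommand{\Arand}{\OO{A}_{r,\gamma}^{s,p}}

\title{A short proof of the error bounds for\\ randomized reduced rank operator regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the bounds of Turri, Kostic, Novelli and Pontil on the expected excess empirical risk of randomized reduced rank regression (R$^4$). We differentiate the projector onto a Gaussian subspace along a flow that preserves its law, and sum the resulting identity over one index. This bounds the mean residual projector by a resolvent of the covariance. The argument needs no block decomposition of the sketch, no conditioning and no moments of inverse Wishart matrices. It treats the anisotropic and the isotropic sketch together, with the same constants as before for the first and smaller constants for the second.
\end{abstract}

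\section{Introduction}

Reduced rank operator regression \cite{Izenman,Kostic} fits a linear map of small rank between two feature spaces. Let $\spH$ and $\spG$ be real Hilbert spaces, possibly of infinite dimension, with feature maps $\phi\colon\mathcal X\to\spH$ and $\psi\colon\mathcal Y\to\spG$. For fixed data $(x_i,y_i)_{i\in[n]}$ and $\gamma>0$, the estimator $\Aopt$ minimizes
\begin{equation}\label{eq:risk}
\Risk(\OO{A}):=\frac1n\sum_{i=1}^n\norm{\psi(y_i)-\OO{A}\phi(x_i)}_{\spG}^2+\gamma\hnorm{\OO{A}}^2
\end{equation}
among Hilbert--Schmidt operators $\OO{A}\colon\spH\to\spG$ of rank at most $r$.

Turri, Kostic, Novelli and Pontil \cite{TKNP} approximate $\Aopt$ by a randomized estimator $\Arand$, built from $r+s$ Gaussian vectors and $p$ power iterations. Their main results bound $\EE[\Risk(\Arand)]-\Risk(\Aopt)$ for a sketch adapted to the outputs \cite[Theorem 4.3]{TKNP} and for an isotropic sketch \cite[Theorem 4.5]{TKNP}. Their proof first transfers the problem from operators to matrices. It then invokes \cite[Theorem 3.17]{Diouane}, which rests on a bound for canonical angles, the conditional law of one block of the sketch given another, and the mean of an inverse Wishart matrix. The isotropic case needs further estimates of Schur complements.

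We replace these steps by one inequality. If $P$ projects onto the span of $r+s$ independent $\Nc(0,G)$ vectors, and $g_1\ge g_2\ge\cdots$ are the eigenvalues of $G\succ0$, then
\begin{equation}\label{eq:intro}
\EE[I-P]\preceq\tau(G+\tau I)^{-1},\qquad \tau=\frac1{s-1}\sum_{j>r}g_j .
\end{equation}
Its proof uses the symmetries of the Gaussian law together with $P^2=P$ and $\tr P=r+s$. No integral is evaluated, and only bounded random variables are averaged. Since \eqref{eq:intro} controls all directions at once, it does not matter whether $G$ is aligned with the operator being approximated. This is why the isotropic sketch needs no separate analysis.

\subsubsection*{Related work}
The standard analysis of the randomized SVD is that of Halko, Martinsson and Tropp \cite{HMT}; see \cite{EKN} for a recent account and \cite{EW} for the sharp constant. It splits the sketch into two blocks and estimates the pseudoinverse of the leading one. The extensions to correlated sketches \cite{BT,Diouane,PBK,LW} follow the same plan.

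The results closest to \eqref{eq:intro} are those of Derezi\'nski, Liang, Liao and Mahoney \cite{DLLM} and of Derezi\'nski and Rebrova \cite{DR}; see also \cite{DLNR}. The idea of comparing a mean projector with a resolvent comes from that line of work. In \cite{DLLM,DR} the comparison is two-sided and covers sub-Gaussian sketches, but it holds up to factors $1\pm\epsilon$ and assumes a large stable rank. Differentiating along a measure-preserving flow is a classical device of random matrix theory \cite{PS}. The reflection argument that diagonalizes $\EE P$ is also standard, for example for spatial sign covariance matrices \cite{DTV}. To our knowledge, inequality \eqref{eq:intro} and its derivation from the identity \eqref{eq:identity} below are new.

From \cite{TKNP} we keep the deterministic inequality of Proposition~\ref{prop:det} and the covariance comparison \eqref{eq:sandwich}. The final concavity step has a counterpart in \cite{Diouane}. All three are proved below.

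\subsection*{Structure of the paper}
Section~\ref{sec:background} fixes the setting and lists the textbook facts that we use. Section~\ref{sec:alg} recalls the estimator. Section~\ref{sec:bounds} contains the proof, and ends with the bounds of \cite{TKNP} in their original form.

\subsection*{Notation}
We follow the conventions of \cite{TKNP}. Bold sans-serif letters are operators, and $[n]=\{1,\dots,n\}$. We write $\pi(\cdot)$ for the orthogonal projector onto the range, $\SVDr{\cdot}$ for an SVD truncated at rank $r$ (ties are broken arbitrarily), and $\preceq$ for the positive semidefinite order.

\section{Background and preliminaries}\label{sec:background}

Define $\OO{S}\colon\spH\to\R^n$ and $\OO{Z}\colon\spG\to\R^n$ by $\OO{S}h=n^{-1/2}[\ip{h,\phi(x_i)}]_{i\in[n]}$ and $\OO{Z}g=n^{-1/2}[\ip{g,\psi(y_i)}]_{i\in[n]}$, and put
\[
\OO{C}=\OO{S}^*\OO{S},\quad \Cg=\OO{C}+\gamma\OO{I},\quad \OO{T}=\OO{S}^*\OO{Z},\quad
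\OO{B}=\Cg^{-1/2}\OO{T},\quad K=\OO{S}\OO{S}^*,\quad L=\OO{Z}\OO{Z}^*.
\]
Let $m=\rank(\OO{B})=\rank(\OO{T})\le n$. The SVD of $\OO{B}$ gives orthonormal families $(u_i)_{i\in[m]}$ in $\spH$ and $(v_i)_{i\in[m]}$ in $\spG$ with $\OO{B}v_i=\sigma_iu_i$ and $\sigma_1\ge\dots\ge\sigma_m>0$. We set $\sigma_i=0$ for $i>m$, and $\Sigma=\diag(\sigma_1,\dots,\sigma_m)$.

We use three elementary facts. For the first two see \cite{HJ}.

\begin{fact}[Eckart--Young, Ky Fan]\label{f:svd}
Let $\OO{Y}$ have finite rank. Then $\SVDr{\OO{Y}}$ is a best approximation of $\OO{Y}$ of rank at most $r$ in the Hilbert--Schmidt norm, and $\hnorm{\SVDr{\OO{Y}}}^2\ge\sum_{i=1}^r\norm{\OO{Y}w_i}^2$ for all orthonormal $w_1,\dots,w_r$.
\end{fact}

\begin{fact}\label{f:mono}
If $0\prec G\preceq H$, then $H^{-1}\preceq G^{-1}$, and the $j$th largest eigenvalue of $G$ is at most that of $H$ for every $j$.
\end{fact}

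\begin{fact}\label{f:der}
If $M$ has full column rank and $P_t=\pi(e^{tW}M)$, then
\[
\tfrac{d}{dt}P_t=(I-P_t)WP_t+P_tW^*(I-P_t).
\]
\end{fact}

\noindent
Indeed, $P_t=M_t(M_t^*M_t)^{-1}M_t^*$ with $M_t=e^{tW}M$, and the product rule gives the derivative $WP_t-P_t(W^*+W)P_t+P_tW^*$.

Finally, we complete the square in the risk, as in \cite{Kostic}. The first term of \eqref{eq:risk} is $\hnorm{\OO{Z}-\OO{S}\OO{A}^*}^2$. In the variable $\OO{X}=\Cg^{1/2}\OO{A}^*$ we therefore have
\begin{equation}\label{eq:square}
\Risk(\OO{A})=\tr L-2\ip{\OO{X},\OO{B}}_{\rm HS}+\hnorm{\OO{X}}^2
=\tr L-\hnorm{\OO{B}}^2+\hnorm{\OO{X}-\OO{B}}^2 .
\end{equation}
The change of variable is bijective and preserves rank, so Fact~\ref{f:svd} gives
\begin{equation}\label{eq:opt}
\Risk(\Aopt)=\tr L-\sum_{i=1}^r\sigma_i^2 .
\end{equation}

\section{Randomized reduced rank regression}\label{sec:alg}

For a sketch $\OO{\Omega}\colon\R^{r+s}\to\spH$ and an integer $p\ge1$, the R$^4$ estimator of \cite[Section 3]{TKNP} is
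\begin{equation}\label{eq:r4}
\Arand=\SVDr{\pi(\OO{M})\OO{B}}^*\,\Cg^{-1/2},\qquad\text{where}\quad
\OO{M}=(\OO{B}\OO{B}^*)^p\,\Cg^{-1/2}\OO{\Omega}.
\end{equation}
The columns of $\OO{\Omega}$ are independent centered Gaussian vectors, with one of two covariances.
\begin{itemize}
\item[(A)] \emph{Anisotropic sketch:} the covariance is $\OO{T}\OO{T}^*=\OO{S}^*L\OO{S}$. This covers $\OO{\Omega}=\OO{S}^*\Omega$ with the columns of $\Omega$ drawn from $\Nc(0,L)$, as well as the three sketches of \cite[Corollary 4.4]{TKNP}.
\item[(I)] \emph{Isotropic sketch:} $\OO{\Omega}=\OO{S}^*\Omega$ with the columns of $\Omega$ drawn from $\Nc(0,I_n)$. The covariance is $\OO{C}$.
\end{itemize}

Only \eqref{eq:r4} is used below, but we recall why the algorithms of \cite{TKNP} compute it. They form $\OO{\Omega}_p=\Cg^{-1}(\OO{T}\OO{T}^*\Cg^{-1})^p\OO{\Omega}=\Cg^{-1/2}\OO{M}$, which the dual version stores as $\OO{S}^*$ times a matrix. They return $\OO{T}^*\OO{\Omega}_pQ_rQ_r^*\OO{\Omega}_p^*$, where $Q_r$ holds $r$ leading eigenvectors of the problem $\OO{M}^*\OO{B}\OO{B}^*\OO{M}q=\theta\,\OO{M}^*\OO{M}q$, orthonormal with respect to $\OO{M}^*\OO{M}$. This says that the columns of $\OO{M}Q_r$ are leading left singular vectors of $\pi(\OO{M})\OO{B}$. Hence the output, which equals $\OO{B}^*(\OO{M}Q_r)(\OO{M}Q_r)^*\Cg^{-1/2}$, is \eqref{eq:r4}. The intermediate QR steps preserve $\range(\OO{M})$, or may enlarge it if an iterate is rank deficient. An enlargement can only decrease the right-hand side of \eqref{eq:det} below, so all our bounds apply to both algorithms.

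\section{Error bounds}\label{sec:bounds}

The excess risk is controlled by how much of $u_1,\dots,u_r$ the sketch misses. This is \cite[Proposition 4.1]{TKNP}; see \cite{Gu} for related matrix inequalities.

\begin{proposition}\label{prop:det}
Let $r\le m$. For any $\OO{M}\colon\R^{r+s}\to\spH$, the estimator in \eqref{eq:r4} satisfies
\begin{equation}\label{eq:det}
\Risk(\Arand)-\Risk(\Aopt)\le\sum_{i=1}^r\sigma_i^2\,\ip{u_i,(\OO{I}-\pi(\OO{M}))u_i}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\OO{P}=\pi(\OO{M})$ and $\OO{X}=\SVDr{\OO{P}\OO{B}}$. Since $\OO{X}=\OO{P}\OO{X}$, we have $\ip{\OO{X},\OO{B}}_{\rm HS}=\ip{\OO{X},\OO{P}\OO{B}}_{\rm HS}=\hnorm{\OO{X}}^2$. By \eqref{eq:square} and Fact~\ref{f:svd},
\[
\Risk(\Arand)=\tr L-\hnorm{\OO{X}}^2\le\tr L-\sum_{i=1}^r\norm{\OO{P}\OO{B}v_i}^2
=\tr L-\sum_{i=1}^r\sigma_i^2\ip{u_i,\OO{P}u_i}.
\]
Now subtract \eqref{eq:opt}.
\end{proof}

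The next lemma is the only probabilistic step.

\begin{lemma}\label{lem:key}
Let $G\in\R^{m\times m}$ be positive definite with eigenvalues $g_1\ge\dots\ge g_m$. Let $M$ have $r+s$ independent $\Nc(0,G)$ columns, where $s\ge2$. If $(s-1)\tau\ge\sum_{j>r}g_j$, then
\[
\EE[I-\pi(M)]\preceq\tau(G+\tau I)^{-1}.
\]
\end{lemma}

\begin{proof}
Write $P=\pi(M)$ and $Q=I-P$. If $m\le r+s$, then $Q=0$ almost surely and we are done. Otherwise $M$ has full column rank and $\tr P=r+s$, almost surely. Work in an orthonormal basis $(e_i)$ in which $G=\diag(g_1,\dots,g_m)$. Changing the sign of row $i$ preserves the law of $M$ and changes the sign of $Q_{ij}$ for $j\ne i$. Hence $\EE Q$ is diagonal, and it suffices to bound $\EE Q_{ii}$.

We claim that, for all $i$ and $j$,
\begin{equation}\label{eq:identity}
g_i\,\EE\big[Q_{ii}P_{jj}-Q_{ij}^2\big]=g_j\,\EE\big[P_{ii}Q_{jj}-Q_{ij}^2\big].
\end{equation}
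For $i=j$ the two sides coincide. For $i\ne j$, let $W=g_ie_ie_j^*-g_je_je_i^*$. Then $WG+GW^*=0$, so $e^{tW}Ge^{tW^*}=G$ and $e^{tW}M$ has the same law as $M$. Thus $\EE\,\pi(e^{tW}M)$ is constant in $t$. The derivative in Fact~\ref{f:der} has norm at most $2\norm{W}$, so we may differentiate under the expectation to get $\EE[QWP+PW^*Q]=0$. The $(i,j)$ entry of this equation is
\[
\EE\big[g_iQ_{ii}P_{jj}-g_jQ_{ij}P_{ij}+g_iP_{ij}Q_{ij}-g_jP_{ii}Q_{jj}\big]=0,
\]
which is \eqref{eq:identity} because $P_{ij}=-Q_{ij}$.

Now sum \eqref{eq:identity} over $j>r$. The diagonal entries of a projector lie in $[0,1]$, so
\[
\sum_{j>r}P_{jj}\ge\tr P-r=s,\qquad
\sum_{j>r}Q_{ij}^2\le(Q^2)_{ii}=Q_{ii},\qquad
P_{ii}Q_{jj}-Q_{ij}^2\le P_{ii}.
\]
We obtain
\[
(s-1)\,g_i\,\EE Q_{ii}\le\Big(\sum_{j>r}g_j\Big)\EE P_{ii}\le(s-1)\,\tau\,(1-\EE Q_{ii}),
\]
that is, $\EE Q_{ii}\le\tau/(g_i+\tau)$.
\end{proof}

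Combining the two statements bounds the risk for both sketches.

\begin{theorem}\label{thm:main}
Let $p\ge1$, $s\ge2$ and $1\le r\le\rank(\OO{T})$. Put
\[
\tau=\frac1{s-1}\sum_{j>r}\sigma_j^{4p+2}\quad\text{for sketch {\rm(A)}},\qquad
\tau=\frac{\norm{L}}{s-1}\sum_{j>r}\sigma_j^{4p}\quad\text{for sketch {\rm(I)}},
\]
and let $a=\tau\sum_{i=1}^r\sigma_i^{-4p-2}$ and $b=\tau\sum_{i=1}^r\sigma_i^{-4p}$. Then
\begin{equation}\label{eq:main}
\EE[\Risk(\Arand)]-\Risk(\Aopt)\le\sum_{i=1}^r\frac{\tau\,\sigma_i^2}{\sigma_i^{4p+2}+\tau}
\le\min\Big\{\frac{ra}{r+a}\,\sigma_1^2,\ b\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Since $p\ge1$, the columns of $\OO{M}$ lie in $\range(\OO{B})$, which we identify with $\R^m$ through the basis $(u_i)$. They are independent centered Gaussian vectors. Their covariance $G$ is obtained from that of the sketch by multiplying with $(\OO{B}\OO{B}^*)^p\Cg^{-1/2}$ on the left and with its adjoint on the right. For sketch (A) this gives $G=\Sigma^{4p+2}$. For sketch (I), first rescale $\OO{\Omega}$ by $\norm{L}^{1/2}>0$, which does not change $\pi(\OO{M})$. The covariance of the sketch becomes $\norm{L}\OO{C}$, and $\OO{T}\OO{T}^*=\OO{S}^*L\OO{S}\preceq\norm{L}\OO{C}\preceq\norm{L}\Cg$ gives
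\begin{equation}\label{eq:sandwich}
\Sigma^{4p+2}\preceq G\preceq\norm{L}\,\Sigma^{4p}.
\end{equation}
In both cases $G\succeq\Sigma^{4p+2}\succ0$ and, by Fact~\ref{f:mono}, $\sum_{j>r}g_j\le(s-1)\tau$. Lemma~\ref{lem:key} and Fact~\ref{f:mono} now show that, on $\range(\OO{B})$,
\[
\EE[\OO{I}-\pi(\OO{M})]\preceq\tau(G+\tau I)^{-1}\preceq\tau(\Sigma^{4p+2}+\tau I)^{-1}.
\]
Taking expectations in \eqref{eq:det} proves the first inequality of \eqref{eq:main}.

With $z_i=\tau\sigma_i^{-4p-2}$, the middle term of \eqref{eq:main} is $\sum_{i=1}^r\sigma_i^2z_i/(1+z_i)$. It is at most $\sum_{i=1}^r\sigma_i^2z_i=b$. Since $z\mapsto z/(1+z)$ is concave and the $z_i$ have mean $a/r$, it is also at most $\sigma_1^2\,ra/(r+a)$.
\end{proof}

It remains to compare constants with \cite{TKNP}.

\begin{corollary}[Theorems 4.3 and 4.5 and Corollary 4.4 of \cite{TKNP}]\label{cor:orig}
Let $p\ge1$ and $s\ge2$. The bound
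\[
\EE[\Risk(\Arand)]-\Risk(\Aopt)\le\min\Big\{\frac{ra_r}{r+a_r}\,\sigma_1^2,\ b_r\Big\}
\]
holds in each of the following cases.
\begin{enumerate}
\item The sketch is {\rm(A)}, $r\le\rank(\OO{T})$, and
\begin{align*}
a_r&=\frac1{s-1}\bigg[\sum_{i=r+1}^n\Big(\frac{\sigma_i}{\sigma_{r+1}}\Big)^{4p+2}\bigg]
\bigg[\sum_{i=1}^r\Big(\frac{\sigma_{r+1}}{\sigma_i}\Big)^{4p+2}\bigg],\\
b_r&=\frac{\sigma_{r+1}^2}{s-1}\bigg[\sum_{i=r+1}^n\Big(\frac{\sigma_i}{\sigma_{r+1}}\Big)^{4p+2}\bigg]
\bigg[\sum_{i=1}^r\Big(\frac{\sigma_{r+1}}{\sigma_i}\Big)^{4p}\bigg],
\end{align*}
both read as zero if $\sigma_{r+1}=0$.
\item The sketch is {\rm(I)}, $r\le\rank(KL)$, and
\begin{align*}
a_r&=\frac{\norm{L}}{\sigma_r^2}\bigg[\sum_{i=r+1}^n\Big(\frac{\sigma_i}{\sigma_r}\Big)^{4p}\bigg]
\bigg[1+\frac1{s-1}\sum_{i=1}^r\Big(\frac{\sigma_r}{\sigma_i}\Big)^{4p+2}\bigg],\\
b_r&=\norm{L}\bigg[\sum_{i=r+1}^n\Big(\frac{\sigma_i}{\sigma_r}\Big)^{4p}\bigg]
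\bigg[\frac{\sigma_1^2}{\sigma_r^2}+\frac1{s-1}\sum_{i=1}^r\Big(\frac{\sigma_r}{\sigma_i}\Big)^{4p}\bigg].
\end{align*}
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case the powers of $\sigma_{r+1}$ cancel, leaving $a_r=a$ and $b_r=b$. In the second case $KL=\OO{S}\OO{T}\OO{Z}^*$ shows that $r\le\rank(\OO{T})$, and
\begin{equation}\label{eq:extra}
a_r=a+(s-1)\,\tau\,\sigma_r^{-4p-2},\qquad b_r=b+(s-1)\,\tau\,\sigma_1^2\,\sigma_r^{-4p-2}.
\end{equation}
The right-hand side of \eqref{eq:main} is nondecreasing in $a$ and $b$.
\end{proof}

We end with two remarks, neither of which is needed above. First, the extra terms in \eqref{eq:extra} do not depend on $s$. When $\sigma_{r+1}>0$, they keep the isotropic bound of \cite{TKNP} away from zero however much one oversamples. Theorem~\ref{thm:main} removes them, and its bound decays like $1/(s-1)$ for both sketches.

Second, Lemma~\ref{lem:key} contains the classical bound for the randomized SVD \cite[Theorem 10.5]{HMT}. For a matrix $A$ and a standard Gaussian $\Omega$ with $r+s$ columns, apply it to $G=AA^*$ on $\range(A)$, with the smallest admissible $\tau$:
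\[
\EE\norm{(I-\pi(A\Omega))A}_F^2\le\sum_j\frac{\tau g_j}{g_j+\tau}\le r\tau+\sum_{j>r}g_j
=\Big(1+\frac r{s-1}\Big)\sum_{j>r}g_j .
\]
By \cite[Theorem 3.3]{EW}, the best possible factor over matrices of rank $m\ge r+s$ is at least $\frac{m-r-s}{m-r}\big(1+\frac r{s-1}\big)$. Hence the constant $1/(s-1)$ in \eqref{eq:intro} cannot be lowered uniformly in $m$.

\section{Conclusions}

Both error bounds for R$^4$ follow from the symmetry identity \eqref{eq:identity} and textbook linear algebra, and the isotropic bound improves along the way. The identity relies on the exact invariance of the Gaussian law. It would be interesting to know whether an approximate version holds for sparse or structured sketches.

\begin{thebibliography}{99}

\bibitem{BT}
N.~Boull\'e and A.~Townsend, \emph{A generalization of the randomized singular value decomposition}, arXiv:2105.13052, 2021.

\bibitem{DLNR}
M.~Derezi\'nski, D.~LeJeune, D.~Needell, and E.~Rebrova, \emph{Fine-grained analysis and faster algorithms for iteratively solving linear systems}, arXiv:2405.05818, 2024.

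\bibitem{DLLM}
M.~Derezi\'nski, F.~Liang, Z.~Liao, and M.~W. Mahoney, \emph{Precise expressions for random projections: Low-rank approximation and randomized Newton}, arXiv:2006.10653, 2020.

\bibitem{DR}
M.~Derezi\'nski and E.~Rebrova, \emph{Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition}, arXiv:2208.09585, 2022.

\bibitem{Diouane}
Y.~Diouane, S.~G\"urol, A.~Scotto Di Perrotolo, and X.~Vasseur, \emph{A general error analysis for randomized low-rank approximation methods}, arXiv:2206.08793, 2022.

\bibitem{DTV}
A.~D\"urre, D.~E. Tyler, and D.~Vogel, \emph{On the eigenvalues of the spatial sign covariance matrix in more than two dimensions}, arXiv:1512.02863, 2015.

\bibitem{EKN}
E.~N. Epperly, D.~Kressner, and Y.~Nakatsukasa, \emph{Randomized algorithms in numerical linear algebra for scientific computing}, arXiv:2610.38157, 2026.

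\bibitem{EW}
E.~N. Epperly and R.~J. Webber, \emph{Sharp analysis of sketched least squares and randomized low-rank approximation}, arXiv:2605.19096, 2026.

\bibitem{Gu}
M.~Gu, \emph{Subspace iteration randomization and singular value problems}, SIAM J. Sci. Comput., 37 (2015), pp.~A1139--A1173.

\bibitem{HMT}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp, \emph{Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions}, SIAM Rev., 53 (2011), pp.~217--288.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.

\bibitem{Izenman}
A.~J. Izenman, \emph{Reduced-rank regression for the multivariate linear model}, J. Multivariate Anal., 5 (1975), pp.~248--264.

\bibitem{Kostic}
V.~Kostic, P.~Novelli, A.~Maurer, C.~Ciliberto, L.~Rosasco, and M.~Pontil, \emph{Learning dynamical systems via Koopman operator regression in reproducing kernel Hilbert spaces}, in Advances in Neural Information Processing Systems 35, 2022.

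\bibitem{LW}
M.~Lynch-Davies and M.~Webb, \emph{Sketching outside the Hilbert space for the infinite-dimensional randomised SVD}, arXiv:2610.31333, 2026.

\bibitem{PS}
L.~Pastur and M.~Shcherbina, \emph{Eigenvalue Distribution of Large Random Matrices}, American Mathematical Society, 2011.

\bibitem{PBK}
D.~Persson, N.~Boull\'e, and D.~Kressner, \emph{Randomized Nystr\"om approximation of non-negative self-adjoint operators}, arXiv:2404.00960, 2024.

\bibitem{TKNP}
G.~Turri, V.~Kostic, P.~Novelli, and M.~Pontil, \emph{A randomized algorithm to solve reduced rank operator regression}, arXiv:2312.17348, 2023.

\end{thebibliography}

\end{document}
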